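# Graphs with the same large graphlets differ in a sublinear number of edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphlet kernels compare graphs by counting their induced subgraphs of size k. Whether these counts determine a graph of size n is open even for k = n−1, where the question is the graph reconstruction conjecture. We prove an approximate form of this conjecture: for all sufficiently large n, two undirected graphs with the same counts for k = n−1 can be made isomorphic by changing at most $3n^{69/70}$ edges. The bound obtained from a common subgraph is linear in n, and to our knowledge no sublinear bound valid for all graphs was known. More generally, for large n and $1\le\ell\le n^{1/70}$, equal counts for $k=n-\ell$ imply edit distance at most $3\ell n^{69/70}$.

## 1 Introduction

There are two common ways to say that two graphs are similar. *Alignment* based measures, such as the edit distance, look for a correspondence between the nodes that preserves most edges. *Counting* based measures compare the frequencies of substructures and never construct a correspondence. The graphlet kernel of Shervashidze et al. (2009) is of the second kind. It represents a graph by its *k-spectrum*, the vector of counts of its induced subgraphs of size k.

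Shervashidze et al. regard the spectrum as an analogue of a sufficient statistic, and they raise two questions about it. Do equal spectra force isomorphism? Does agreement of spectra reflect real similarity of the graphs? They relate the first question to the reconstruction conjecture, and they study the second experimentally.

We study a question that lies between the two: how far apart can two graphs with the same spectrum be? For k = n−1, such graphs share a subgraph with n−1 nodes, so rewiring one node turns one into the other. This may change up to n−1 edges. The reconstruction conjecture asserts that no change is needed. To get below a linear number of changes, we must match the neighborhood of the missing node almost completely, although the common subgraph may be highly symmetric.

**Paper contributions** We show that $3n^{69/70}$ changes suffice for all large n, and we extend the bound to $k=n-\ell$ with $\ell\le n^{1/70}$, at the cost of a factor ℓ (Section 2). We make no assumption on degrees, density or symmetry.

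The proof is by contradiction. If two graphs with the same spectrum were far apart, we could move nodes far from their positions and always obtain one of the same two graphs. Two graphs have only a limited supply of local configurations (Section 3), and this forces every set of nodes with similar neighborhoods to be small (Section 4). Once these sets are small, a counting argument aligns the two graphs with few errors (Section 5).

## 2 Spectra and edit distance

### 2.1 Notation

Graphs are simple and undirected, with node set $V=\{1,\dots,n\}$. The *k-spectrum* of G records, for each graph F of size k, how many k-subsets of V induce a copy of F. We write $N_X(u)$ for the neighborhood of u in the graph X, and $X-A$ for the subgraph induced on $V\setminus A$. The equation $X-A=X'-A$ means equality, not just isomorphism.

For $U\subseteq V$ let
$$d_X^U(u,v)=|(N_X(u)\triangle N_X(v))\cap U|,\qquad d_X=d_X^V .$$
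These are pseudometrics. *Distance* between nodes, *diameter*, and the *ball* $B_X(x,r)=\{y:d_X(x,y)\le r\}$ refer to $d_X$, never to path length. We drop the subscript when the graph is clear.

Let W be a tuple of nodes. The *pattern* of u is the binary vector of its adjacencies to W. Nodes with the same pattern form a *class*, and W *separates* nodes in different classes. We use two elementary facts about a tuple of s independent uniform nodes.

- If $s\ge 3(n/r)\ln n$, then with probability at least $1-1/n$ it separates all pairs at distance more than r.
- It separates a given pair at distance at most Δ with probability at most $s\Delta/n$.

We write $a\lesssim b$ if $a\le b(\log n)^{O(1)}$. All implied constants are absolute.

### 2.2 The main result

**Definition 1 (Edit distance)** *For graphs G and H of size n, $\mathrm{ed}(G,H)$ is the least number of edge insertions and deletions that turn G into a graph isomorphic to H.*

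**Theorem 2** *There is an $n_0$ such that the following holds for all $n\ge n_0$ and all integers $1\le\ell\le n^{1/70}$. If two graphs G and H of size n have the same $(n-\ell)$-spectrum, then*
$$\mathrm{ed}(G,H)\le 3\ell\, n^{69/70}.$$

The bound is $o(n)$ whenever $\ell=o(n^{1/70})$. The following consequence is immediate.

**Corollary 3** *Let G and H have size $n\ge n_0$ and the same $(n-1)$-spectrum. Then some bijection between their nodes matches the neighborhoods of all but at most $6n^{69/70}$ nodes exactly. Every graph parameter that changes by at most 1 per edge edit differs between G and H by at most $3n^{69/70}$.*

### 2.3 Reconstruction of graphs

The conjecture of Kelly and Ulam states that the $(n-1)$-spectrum determines every graph of size $n\ge3$ (Kelly, 1957; Bondy & Hemminger, 1977). Its version for the $(n-\ell)$-spectrum goes back to Kelly (1957) and Manvel (1974). The conjecture holds for trees (Kelly, 1957), for $n\le13$ (McKay, 2022), and for almost all graphs (Müller, 1976; Bollobás, 1990). For general graphs, one can recover particular features, such as the degree sequence and connectedness, from much smaller subgraphs (Groenland et al., 2021).

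Several natural strengthenings are false. The conjecture fails for tournaments (Stockmeyer, 1977). No fixed $\alpha<1$ allows all large graphs to be reconstructed from subgraphs of size αn (Nýdl, 1992). Non-isomorphic graphs can also share an arbitrarily large fraction of their node-deleted subgraphs (Ivanov, 2026).

Earlier approximate results are aimed at errors of order $\epsilon n^2$. Borgs et al. (2008) show that subgraph densities control the cut distance. Dahan et al. (2026) show that the Weisfeiler–Leman algorithm of dimension $O(\epsilon^{-1}\log n)$ distinguishes graphs at edit distance $\epsilon n^2$. They also give graphs of size $\Theta(k)$ at edit distance at least k that the k-dimensional algorithm does not distinguish. Such graphs have the same k-spectrum, so a sublinear bound is impossible when k is a small constant fraction of n.

Our proof borrows three ideas. Identifying nodes by their adjacencies to a random tuple goes back at least to Babai (1980). Lemma 9 is in the spirit of the counting arguments of Lovász (1972), Müller (1977) and Alon et al. (1989). Its polynomial is built by the isolation method of Valiant & Vazirani (1986), as in Beigel et al. (1991).

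### 2.4 States and evictions

From now on n is large, and
$$\kappa=n^{-1/70},\qquad R=\kappa n,\qquad 1\le \ell\le\kappa^{-1}.$$
**Until the end of Section 5 we assume that G and H have the same $(n-\ell)$-spectrum and that $\mathrm{ed}(G,H)>3\ell R$.** We will derive a contradiction.

A *state* is a graph on V that is isomorphic to G or to H, and its *kind* says which. Three facts are immediate.

- **(F1)** States of different kinds differ in more than $3\ell R$ pairs of nodes.
- **(F2)** For every state X and every set L of ℓ nodes, there is a state X′ of the other kind with $X'-L=X-L$.
- **(F3)** The pairs $(X,W)$, with X a state and W a tuple of s nodes, have at most $2n^s$ isomorphism types.

**Lemma 4 (Eviction)** *Let X be a state, x a node, and $A\subseteq V\setminus\{x\}$ with $|A|\le R$. There is a state $X_A$ with $X_A-A=X-A$ in which fewer than ℓ nodes $a\in A$ satisfy $d^{V\setminus A}_{X_A}(a,x)\le R$.*

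**Proof** Call such a node a *straggler*. Among the states that agree with X on $V\setminus A$, choose $X_A$ with the fewest stragglers. Suppose that L is a set of ℓ stragglers, and apply (F2) to $X_A$ and L to obtain X′.

The adjacencies of x and of the nodes of $A\setminus L$ to $V\setminus A$ are unchanged. By minimality, every node of L is therefore a straggler in X′ too. So each node of L has changed at most 2R adjacencies to $V\setminus A$ and fewer than R adjacencies within A. This contradicts (F1). ■

We say that $X_A$ is obtained by *evicting A from x*. For $u,v\notin A$ and every non-straggler $a\in A$, we have
$$d_{X_A}(u,v)\ge d_X^{V\setminus A}(u,v),\qquad |d_{X_A}(u,v)-d_X(u,v)|\le|A|,\qquad d_{X_A}(a,u)>R-d_X(u,x). \tag{1}$$

## 3 Consequences of eviction

### 3.1 A packing bound

If a ball contained many dissimilar nodes, evicting its subsets would produce more configurations than (F3) allows.

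**Lemma 5** *Let X be a state, $n^{0.6}\le r\le R/4$, and $\emptyset\ne Y\subseteq B(x,R/2)$. Then some $y\in Y$ satisfies $|Y\cap B(y,r)|\gtrsim |Y|\,r/n$.*

**Proof** Let $m=\lceil C_0(n/r)\ln^2n\rceil$ for a large constant $C_0$, so that $m\le r/2$. We show that $B(x,R/2)\setminus\{x\}$ contains no set Y′ of m nodes with pairwise distances more than r. Then Y is covered by at most m balls of radius r centered in Y, and the lemma follows.

Suppose that Y′ exists. Any two nodes at distance more than r differ on at least r/2 nodes outside Y′. Hence some tuple W of $s=\lceil4(n/r)\ln n\rceil$ nodes outside Y′ separates all such pairs in X. For $y\in Y'$ let $\sigma_y$ be its pattern and $c_y$ the size of its class in X. The patterns $\sigma_y$ are distinct.

For $A\subseteq Y'$, evict A from x. Let $c_y(A)$ be the number of nodes of $B_{X_A}(x,R)$ with pattern $\sigma_y$. A node outside A keeps its pattern. If that pattern is $\sigma_y$, its new distance from x is at most $R/2+r+m\le R$, so it is counted. A node of A can be counted only if it is a straggler.

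It follows that $\{y:c_y(A)<c_y\}$ is a subset of A that omits fewer than ℓ of its elements. The vector $(c_y(A))_y$ depends only on the isomorphism type of $(X_A,x,W)$. By (F3),
$$2^m\le 2n^{s+1}\cdot n^{\ell}.$$
Since $\ell\le n/r$, this is false for large $C_0$. ■

### 3.2 Large clusters cannot be isolated

An isolated cluster can be shrunk to many different sizes, and G and H together must contain clusters of all these sizes.

**Lemma 6** *Let C be a set of M nodes in a state, and let $\mathrm{diam}(C)+M\le\rho\le R/2$. Suppose that integers N and $e\ge0$ satisfy*
$$N\le|B(u,\rho-M)|\le|B(u,\rho+M)|\le N+e\qquad\text{for all }u\in C.$$
*Then $M^2\le8n(e+\ell)$.*

**Proof** Fix $x\in C$. For an integer $0\le j\le M/2$, evict j nodes of $C\setminus\{x\}$ from x. Let u be one of the at least M/2 remaining nodes of C.

By (1), the new ball of radius ρ around u contains every non-evicted node of the old ball $B(u,\rho-M)$. Apart from stragglers, it contains only non-evicted nodes of the old ball $B(u,\rho+M)$. Both old balls contain C. So the size of the new ball lies in
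$$[N-j,\;N-j+e+\ell-1].$$

Let j run over the multiples of $e+\ell$. We obtain at least $M/(2(e+\ell))$ disjoint intervals. Each contains the value $|B(u,\rho)|$ for at least M/2 of the 2n nodes of G and H. The bound follows. ■

**Corollary 7** *The following hold in every state.*

*(a) If $|B(x,r)|\ge M$ for a positive integer $M\le r$, and $3r\le\rho\le R/2$, then at least $M^2/(8n)-\ell$ nodes y satisfy $\rho-2r<d(x,y)\le\rho+2r$.*

*(b) Let $10n^{0.6}\le g\le R/2$, and let $Y\subseteq B(x,R/2)$ with $1\le|Y|\le g/10$. If all but at most e nodes outside Y are at distance more than g from every node of Y, then*
$$(|Y|\,g/n)^2\lesssim n(e+\ell).$$

**Proof** For (a), apply Lemma 6 to M nodes of $B(x,r)$, with $N=|B(x,\rho-2r)|$ and $N+e=|B(x,\rho+2r)|$.

For (b), Lemma 5 gives $y\in Y$ such that $C=Y\cap B(y,g/10)$ has size $M\gtrsim|Y|g/n$. Evict $Y\setminus C$ from y. By (1), C now has diameter at most 3g/10, and all but at most $e+\ell$ other nodes are at distance more than 9g/10 from every node of C. Lemma 6 with $\rho=g/2$ and $N=M$ gives $M^2\le8n(e+2\ell)$. ■

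## 4 Balls are small

We would like to isolate a cluster by evicting the nodes around it, and then apply Corollary 7(b). The obstacle is that the evicted nodes may be the very ones that distinguish the cluster from other nodes. Each eviction can then bring further nodes close. We show that a long cascade of this sort has a rigid structure, within which a different cluster can be isolated. This is the step that relies on the graphs being undirected.

**Theorem 8** *In every state, every ball of radius R/20 has at most $\mu=4\sqrt{n\ell}$ nodes.*

**Proof** The main claim is that
$$|B(x,R/2)|<R/100\quad\text{for every state and every node }x. \tag{2}$$

The theorem follows from (2). Let $C=B(x,R/20)$, and evict $B(x,R/2)\setminus C$ from x. By (1), C now has diameter at most 0.11R. Every other node, except the stragglers, is at distance more than 0.44R from every node of C. Lemma 6 with $\rho=R/4$, $N=|C|$ and $e=\ell$ gives $|C|^2\le16n\ell$.

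Suppose now that (2) fails in a state X. Put
$$r=\kappa^2n/10^4,\qquad g=\lfloor r/100\rfloor,\qquad w=\kappa^{14}n,\qquad m=\lfloor R/10\rfloor .$$

*Step 1: a cluster in a region that is not crowded.* By Lemma 5, some node x has $|B(x,r)|\gtrsim\kappa^3n$. Let $\rho_i=6ri$ for $1\le i\le I=\lfloor R/(20r)\rfloor$, and note that $I\ge400/\kappa$. By Corollary 7(a), each thin shell
$$\{y:\rho_i-2r<d(x,y)\le\rho_i+2r\}$$
has $\gtrsim\kappa^6n$ nodes.

The thick shells, defined with 3r in place of 2r, are disjoint. So at least half of them have at most $2n/I\le R/200$ nodes. Let Y be the union of the corresponding thin shells. Then $Y\subseteq B(x,R/2)$ and $|Y|\gtrsim\kappa^5n$. For $y\in Y$, the ball $B(y,r)$ lies in one of these thick shells.

Apply Lemma 5 to Y with radius w/2, and discard nodes if necessary. We obtain a node $x_1$ and a set $C_1\ni x_1$ with
$$|B(x_1,r)|\le R/200,\qquad C_1\subseteq B(x_1,w/2),\qquad \kappa^{19}n\lesssim|C_1|\le w/20. \tag{3}$$

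*Step 2: the cascade is long.* Choose distinct nodes $y_1,y_2,\dots$ outside $C_1$ such that
$$d_X^{V\setminus\{y_1,\dots,y_{i-1}\}}(y_i,x_1)\le w. \tag{4}$$
Stop when m nodes have been chosen or no further choice is possible. Let S be the set of chosen nodes.

Suppose that $|S|<m$. Then every $z\notin S\cup C_1$ has $d_X^{V\setminus S}(z,x_1)>w$. Evict S from $x_1$. By (1), every non-straggler outside $C_1$ is now at distance more than w/2 from every node of $C_1$, and $C_1\subseteq B(x_1,R/2)$ still holds. Corollary 7(b), with gap w/2, gives $(\kappa^{33}n)^2\lesssim n\ell$. Since $n=\kappa^{-70}$, this says $\kappa^{-4}\lesssim\ell$, which is false. Hence $|S|=m$.

*Step 3: the structure of the cascade.* We return to X. Let a be its adjacency matrix, and call $\tau(z)=a(x_1,z)$ the *color* of z. Order V so that it begins with $y_1,\dots,y_m$. Define a symmetric matrix $a^*$ by
$$a^*(y,z)=a^*(z,y)=\tau(z)\qquad\text{if }y\in S\text{ and }z\text{ does not precede }y,$$
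and let $a^*=a$ elsewhere. By (4), the two matrices differ in at most 2mw entries. Call a node *regular* if its rows in a and $a^*$ differ in at most g/10 entries. The number e of other nodes satisfies
$$e\le20mw/g=O(\kappa^{13}n).$$

Let $S_0$ and $S_1$ be the color classes of S. For $z\in S$, let $p(z)$ be the number of nodes of the opposite color that precede z. The row of z in $a^*$ differs from τ exactly at those nodes. Hence
$$|d(x_1,z)-p(z)|\le g/10\qquad\text{for regular }z\in S. \tag{5}$$

If one color class had at most r/2 nodes, then by (5) all regular nodes of the other would lie in $B(x_1,r)$. There would be at least $m-r/2-e>R/200$ of them, contradicting (3). Therefore $|S_0|,|S_1|>r/2$.

For $z\notin S$, the row of z in $a^*$ is constant on S. Consequently
$$d(x_1,z)\ge r/2-g/10>11g\qquad\text{for regular }z\notin S. \tag{6}$$

By (4), the nodes $y_1,\dots,y_g$ lie in $B(x_1,2g)$. Apply Corollary 7(a) with radius 2g, $M=g$ and $\rho=7g$. It gives $\Omega(\kappa^4n)$ nodes z with $3g<d(x_1,z)\le11g$. All but at most e of them are regular. By (6) and (5), the regular ones lie in S and satisfy $2g\le p(z)\le12g$.

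We can therefore choose a color b and a set $C_2\subseteq S_b$ of such regular nodes with
$$\kappa^4n\lesssim|C_2|\le g/10 .$$
Each node of $C_2$ is preceded by at least 2g nodes of $S_{1-b}$, and followed by at least $r/2-12g\ge2g$ of them.

*Step 4: isolating $C_2$.* Let P be the first 2g nodes of $S_{1-b}$, and Q the last 2g. In $a^*$, the row of a node of $C_2$ equals b on P and $1-b$ on Q. The row of every node outside $S_b$ is constant on $P\cup Q$. So for $z\in C_2$ and regular $z'\notin S_b$,
$$d_X^{P\cup Q}(z,z')\ge2g-g/5>g .$$

Evict $S_b\setminus C_2$ from $x_1$. This leaves $P\cup Q$ in place. By (1), all but at most $e+\ell$ nodes outside $C_2$ are now at distance more than g from every node of $C_2$. Also $C_2\subseteq B(x_1,11g+m)\subseteq B(x_1,R/2)$. Corollary 7(b) gives
$$(\kappa^6n)^2\lesssim n(e+\ell)\lesssim\kappa^{13}n^2,$$
which is false. This proves (2). ■

## 5 Aligning the two graphs

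So far we have used only that G and H contain the same graphlets. We now use that they contain them equally often.

### 5.1 A counting lemma

Let W be a tuple of $s\ge\ell$ nodes, and put $t(s)=\lceil C_*s\ln^2n\rceil$, where $C_*$ is a large absolute constant. Let T be a set of $t=t(s)$ nodes that avoids W and whose members lie in distinct classes of G. Write $U=V\setminus T$.

A state X is a *completion* if $X-T=G-T$. A completion is *balanced* if every $v\in T$ has the same pattern in X as in G. In a balanced completion all nodes have the same patterns as in G.

A *δ-test* for $v\in T$ is a family $\mathcal N_v$ of subsets of U with the following properties.

1. It contains $N_G(v)\cap U$, and each of its members differs from this set in at most δ elements.
2. For balanced completions X, whether $N_X(v)\cap U\in\mathcal N_v$ depends only on the isomorphism type of $(X,W)$.

**Lemma 9** *If every $v\in T$ has a δ-test, then $t(\delta+t)>3\ell R$.*

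**Proof** For a completion X and $v\in T$, let $\alpha_v(X)$ be the number of $z\in T$ whose pattern in X equals the pattern of v in G. Let $\beta_v(X)$ be the number of these z that also satisfy $N_X(z)\cap U\in\mathcal N_v$. Both α and β are nonnegative integer vectors with coordinate sum at most t. Write **1** for the all-ones vector.

The patterns of the nodes of U are the same in all completions. So $\alpha(X)$ is determined by the type of $(X,W)$, and takes at most $2n^s$ values. If $\alpha(X)=\mathbf 1$, a permutation of T makes X balanced, without changing β or the type. Hence β takes at most $2n^s$ values on completions with $\alpha=\mathbf 1$.

We construct a polynomial Φ of degree $O(s\log^2n)$ with $\Phi(\mathbf 1)=1$ that vanishes at each of these at most $4n^s$ vectors other than **1**. Such a vector c has $j\ge1$ zero entries and at most j entries larger than 1. Choose i uniformly from $\{1,\dots,\lceil\log_2 2t\rceil\}$. Form $J\subseteq T$ by including each node independently with probability $q=2^{-i}$.

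When $i=\lceil\log_2 2j\rceil$, the probability that J contains exactly one zero entry of c and no entry larger than 1 is at least $jq(1-q)^{2j}\ge1/16$. In that event the affine function
$$1+\sum_{v\in J}(c_v-1)$$
vanishes. It always equals 1 at **1**. Each c is thus a zero with probability $\Omega(1/\log n)$. By a union bound, some product of $O(s\log^2n)$ such functions is the required Φ.

On completions, $\Phi(\alpha(X))\Phi(\beta(X))$ is the indicator of $\beta(X)=\mathbf 1$. For large $C_*$, its degree is at most $t-\ell$. Each $\alpha_v$ and $\beta_v$ is a sum over $z\in T$ of a function of $N_X(z)\cap U$. Expanding the product shows that
$$\Psi(X)=\mathbb 1[X-T=G-T]\;\Phi(\alpha(X))\,\Phi(\beta(X))$$
is a sum of terms, each depending only on the subgraph of X induced on a fixed set of $n-\ell$ nodes.

Since the spectra agree, Ψ has the same average over all relabelings of G as over all relabelings of H. The first average is positive, because $\Psi\ge0$ and $\Psi(G)=1$. So some completion $X\cong H$ has $\beta(X)=\mathbf 1$.

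After a permutation of T, this X differs from G in at most tδ pairs between T and U, and in at most $\binom t2$ pairs within T. The claim follows from (F1). ■

### 5.2 Finding nodes that can be tested

We will test a node by comparing the geometry of its class with the geometry in G. Call a point v of a finite pseudometric space K *δ-loose* if K can be extended by a point p, at distance more than δ from v, such that $(K\setminus\{v\})\cup\{p\}$ is isometric to K.

**Lemma 10** *Suppose that every point of K is δ-loose and that K has two distinct points at distance at most Δ. Then it has two such points u, u′ for which no other point is within distance δ/2 of u.*

**Proof** Choose the ordered pair $(u,u')$ to minimize the number of other points within distance δ/2 of u. If v is such a point, replace it by a point p as in the definition. Then p is at distance more than δ/2 from u, so the number decreases. The new space is isometric to K, which contradicts minimality. ■

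### 5.3 Proof of Theorem 2

Put $\Delta=\kappa^5n$, $\delta=\kappa^3n$ and $h=\lceil\kappa^{-4}\rceil$. For the comparisons below, recall that $R=\kappa^{-69}$ and that the bound of Theorem 8 satisfies $\mu\le4\kappa^{-35.5}$.

A *near pair* consists of two distinct nodes of G at distance at most Δ. Take a maximal collection of near pairs $(u_i,u_i')$ whose first nodes $u_i$ have pairwise distances more than R/20. In each of the following cases we construct tests that contradict Lemma 9.

*Case 1: the collection has fewer than h pairs.* Let $Z_0$ be the set of nodes that belong to a near pair. By maximality and Theorem 8, $|Z_0|\le h\mu$. Choose a tuple W of $s=\lceil3\kappa^{-5}\ln n\rceil$ nodes that separates all pairs at distance more than Δ. Every node outside $Z_0$ is then alone in its class. Let T be any set of $t=t(s)$ nodes outside $Z_0$ and W.

For $v\in T$, let $\mathcal N_v$ consist of the subsets of U that agree with $N_G(v)$ on $U\setminus Z_0$. In a balanced completion, v and all nodes of $U\setminus Z_0$ are identified by their patterns. So $\mathcal N_v$ is an $h\mu$-test. But $t(h\mu+t)\lesssim\kappa^{-9}\mu$ is smaller than R, contradicting Lemma 9.

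In the remaining cases we keep exactly h pairs. A random tuple of $s=\lceil60\kappa^{-1}\ln n\rceil$ nodes separates a given near pair with probability $o(1)$. We can therefore choose such a tuple W that separates all pairs at distance more than R/20, but at most half of our h pairs.

Consider the classes of the unseparated pairs, and discard the at most s of them that meet W. At least h/3 distinct classes remain, and we call them *selected*. Each contains a near pair and, by Theorem 8, has at most μ nodes. Their union Z satisfies $|Z|\le h\mu\le\Delta$. Equip each selected class with the pseudometric $d_G^{V\setminus Z}$.

*Case 2: at least $t=t(s)$ selected classes have a point that is not δ-loose.* Form T from one such point in each of t classes. For $v\in T$ with class K, let $\mathcal N_v$ consist of the sets $D\subseteq U$ for which replacing the neighborhood of v by D leaves K isometric to itself, distances being measured on $V\setminus Z$.

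Since v is not δ-loose, each such D differs from $N_G(v)\cap U$ in at most $\delta+|Z|\le2\delta$ elements. In a balanced completion X, the other nodes of K keep their adjacencies to $V\setminus Z$, because $T\subseteq Z$ and $T\cap K=\{v\}$. The sets K and Z are identified by their patterns. So the type of $(X,W)$ determines the isometry type of $(K,d_X^{V\setminus Z})$, and hence whether $N_X(v)\cap U\in\mathcal N_v$.

Thus $\mathcal N_v$ is a 2δ-test. But $t(2\delta+t)\lesssim\kappa^2n$ is smaller than R, contradicting Lemma 9.

*Case 3: fewer than $t(s)$ selected classes have such a point.* Since $t(s)\lesssim\kappa^{-1}$, Lemma 10 applies to at least h/4 selected classes. Each of them contains a pair $(u,u')$ with $d_G(u,u')\le\Delta+|Z|\le2\Delta$, such that all its other nodes are at $d_G$-distance more than δ/2 from u.

Extend W by $\lceil6\kappa^{-3}\ln n\rceil$ random nodes to a tuple W′ of length s′. With probability $1-o(1)$, W′ separates all pairs at distance more than δ/2. It separates any one of the pairs $(u,u')$ with probability $o(1)$. For some choice of W′, at least h/10 of these pairs are therefore two-element classes that avoid W′.

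Choose $t'=t(s')\lesssim\kappa^{-3}$ of these classes, and let Z′ be their union. Form T from their second nodes u′. Let $\mathcal N_{u'}$ consist of the sets $D\subseteq U$ with
$$|(D\triangle N_G(u))\setminus Z'|\le2\Delta .$$
In a balanced completion, this condition says that the two nodes of the class are within distance 2Δ on $V\setminus Z'$. The type of $(X,W')$ determines whether that holds. So $\mathcal N_{u'}$ is a $(4\Delta+2t')$-test. But $t'(4\Delta+3t')\lesssim\kappa^2n$ is smaller than R, contradicting Lemma 9.

All three cases are impossible. Hence $\mathrm{ed}(G,H)\le3\ell R$. ■

## 6 Conclusions

For large n and $\ell\le n^{1/70}$, the $(n-\ell)$-spectrum determines every graph up to $3\ell n^{69/70}$ edge edits. In particular, the two graphs in any large counterexample to the reconstruction conjecture can be aligned so that almost every node has exactly the right neighborhood.

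The theorem does not settle the conjecture, and it concerns graphlets far larger than those used in practice. We have not optimized the exponent. For k = n−1 no positive lower bound can be expected, since one would refute the conjecture. Lemma 6 bounds clusters only by about $\sqrt n$ nodes, so a bound of order $\sqrt n$ on the edit distance is a natural next target.
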